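# Potential or Aggregative: Best Response Stability of Analytic Ranking Functions with Four or More Publishers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which ranking functions keep the best responses of strategic publishers from cycling in every publishers' game, whatever the distance function and the initial documents. We consider four or more publishers and oblivious, real-analytic functions of the documents' distances from the information need. We prove that there are only two possibilities. Either the ranking function induces exact potential games, or near almost every profile it is *aggregative*: each publisher responds monotonically to one index of her rivals' documents, and all indices come from one multi-affine polynomial by an explicit formula. If the cross derivatives of the ranking function never vanish, this description is global, and it is necessary and sufficient for the absence of strict best response cycles. We also show that drawing a slate of $m$ out of $n$ documents with softmax weights is stable exactly when the inverse temperature is at most $|\ln\frac{n-m}{m}|$. Drawing two documents sequentially is unstable at every temperature when $n\ge4$.

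## 1 Introduction

Publishers edit their documents to gain exposure, and each edit changes the incentives of their competitors. A search engine that wants its corpus to settle must choose its ranking function with this feedback in mind.

Madmon, Pipano, Reinman and Tennenholtz [15] formalized this task in the *publishers' game*, where each publisher trades exposure against distance from her initial document. They proved that linear ranking induces potential games, and is therefore stable. They also proved that softmax ranking has no exact potential. As they note, the absence of a potential does not imply instability. Their work thus leaves the designer's basic question open: which ranking functions are stable?

We study this question for publishers who play best responses. Convergence of best responses is a weaker demand than convergence of all better responses, and game theory offers two well-known guarantees of it. One is an exact potential [17]. The other is monotone response to an aggregate of the rivals' actions [6, 12, 13]. We prove a converse to the two together. The following results concern oblivious, real-analytic functions of the distances, with $n\ge4$ publishers.

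- **The dichotomy (Theorem 3).** Suppose that a publisher's incentives do not depend on her rivals through a single index. Then best response cycles are absent from all instances if and only if the ranking function induces exact potential games.
- **The classification (Theorem 4).** If cycles are absent and there is no potential, we determine the indices near almost every profile. In suitable coordinates $y$ they are
$$\sigma_i=\frac{\partial_iP(y)}{1+\kappa P(0,y_{-i})},\qquad P\text{ multi-affine},\quad \kappa\in\{-1,0,1\}.$$
When the cross derivatives never vanish, this gives a global characterization.
- **Applications (Corollaries 1 and 2).** We find the exact stability threshold of softmax slates. For ordinary softmax it is $\beta=\ln(n-1)$. In contrast, a Plackett–Luce list with two positions is unstable for every $\beta>0$.

The main tool is a twelve-step cycle built from two almost identical publishers. The first makes a round trip that draws two others along, and the second makes the trip backwards and draws them back. For identical publishers the gains cancel. After a small perturbation they can all be made positive, unless the ranking function satisfies a differential identity, and this identity yields the dichotomy.

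Theorems 3 and 4 do not use the fact that exposures sum to one. They therefore also apply to symmetric analytic games with scalar actions and arbitrary private costs.

**Paper organization.** §2 discusses earlier work, §3 gives the game-theoretic background, and §4 presents the model. The results are in §5, and §6 discusses their scope. The Appendix proves three auxiliary lemmas.

## 2 Related Work

Stability of search and recommendation has mostly been established one mechanism at a time. Examples are the Shapley mediator [3], the probability ranking principle with finitely many topics [2], reward mechanisms with payments [19], and linear ranking [15]. Recent work studies diversified rankings [18] and generative search [5]. Within the family of proportional ranking functions, Madmon et al. [16] characterize those that induce socially concave games, which suffices for no-regret convergence. We assume no functional form, and we characterize the absence of cycles itself.

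Convergence in aggregative games with monotone best responses was developed by Huang [11], Kukushkin [13], Dubey, Haimanko and Zapechelnyuk [6], and Jensen [12]. Kukushkin [14] identifies broad conditions under which their method works. The case $\kappa=0$ of Theorem 2 essentially belongs to this literature, as does the stability of ordinary softmax in Corollary 1. Our proof of Theorem 2 adapts their construction. To our knowledge, the ratio indices with $\kappa=\pm1$ have not been treated there. These papers assume aggregation, whereas we derive it.

The closest converse is that of Gopalakrishnan, Marden and Wierman [9], who show that a potential is necessary for guaranteeing equilibria in cost sharing games. Their counterexamples combine many resources. Here there is one information need, and a potential turns out not to be necessary.

Conditions like those of Lemma 2 appear in work on network games [1] and on smooth ordinal potentials [7]. Our three-publisher ring is the Thomsen hexagon of additive utility theory [4]. Best response cycles in lottery contests are exhibited in [8].

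## 3 Preliminaries

A game has players $N=\{1,\dots,n\}$, compact action sets $X_i$, and continuous utilities $u_i$. A profile is an **$\varepsilon$-PNE** if no player can gain more than $\varepsilon$ by deviating. A $0$-PNE is a pure Nash equilibrium (PNE).

**Definition 1.** Let $\varepsilon>0$. In an **$\varepsilon$-better response dynamics**, as long as the profile is not an $\varepsilon$-PNE, some player makes a deviation that gains her more than $\varepsilon$. In an **$\varepsilon$-best response dynamics**, every such deviation is also a best response. The dynamics **converges** if it reaches an $\varepsilon$-PNE.

**Definition 2.** A **strict cycle** is a closed sequence of profiles in which, at each step, one player changes her action to her unique best response.

A strict cycle is a non-convergent $\varepsilon$-best response dynamics for all small $\varepsilon$. An **exact potential** is a function of the profile whose change under any unilateral deviation equals the deviator's change in utility.

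**Theorem 1** (Monderer and Shapley [17]). *In a game with a bounded exact potential, every $\varepsilon$-better response dynamics converges.*

A function $U(q,s)$ has **strictly increasing differences** if $U(q',s)-U(q,s)$ is strictly increasing in $s$ whenever $q'>q$. A polynomial is **multi-affine** if it has degree at most one in each variable. A **box** is a product of nondegenerate intervals.

We use two standard facts about real-analytic functions on a box. A nonzero one vanishes only on a closed null set. Their quotients form a field, in which an identity that holds on a nonempty open set holds everywhere.

## 4 The Model

**Definition 3** ([15]). A **publishers' game** consists of:

- an embedding space $X$, which is a unit cube of any dimension;
- a continuous semi-metric $d\le1$ on $X$, that is, a symmetric nonnegative function vanishing exactly on the diagonal;
- an information need $x^*\in X$, initial documents $x_0^i\in X$, and a cost factor $\lambda>0$;
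- a ranking function $r$.

Publisher $i$ chooses $x_i\in X$ and receives
$$u_i(x)=r_i(q)-\lambda\,d(x_i,x_0^i),\qquad q_j=d(x_j,x^*).$$

**Standing assumptions.** Throughout, $r:[0,1]^n\to\Delta^n$ maps the distances to a distribution over publishers. It is *oblivious*, meaning that permuting the distances permutes the exposures. It is *real-analytic* on a neighborhood of $[0,1]^n$. The linear and softmax functions of [15] satisfy these assumptions.

**Definition 4.** The ranking function $r$ is **stable** if every $\varepsilon$-best response dynamics converges in every publishers' game with $r$, for every $\varepsilon>0$. It is **acyclic** if no such game has a strict cycle.

Stable functions are acyclic. For $i\ne j$ we write
$$J_{ij}=\partial_i\partial_j r_i .$$
We call $r$ **potential** if $J_{ij}\equiv J_{ji}$ for all $i\neq j$. In that case some $\phi$ satisfies $\partial_i\phi=\partial_ir_i$ for all $i$, and $\phi(q)-\lambda\sum_i d(x_i,x_0^i)$ is an exact potential in every instance.

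**Example 1** (Running example). Let $\beta>0$, $1\le m\le n-1$ and $\omega_i=e^{-\beta q_i}$. The **slate softmax** draws a set of $m$ documents with probability proportional to the product of their weights, and divides the exposure equally among them. This is rejective sampling [10], and for $m=1$ it is the softmax of [15].

Let $e_m$ denote the elementary symmetric polynomial of degree $m$. Then $r_i=\pi_i/m$, where
$$\pi_i=\frac{\omega_is_i}{1+\omega_is_i},\qquad s_i=\frac{e_{m-1}(\omega_{-i})}{e_m(\omega_{-i})}.$$

## 5 Ranking Functions and Learning Dynamics

We first describe a family of stable ranking functions. We then show that this family and the potential functions are the only possibilities.

### 5.1 The Aggregative Ranking Functions

**Definition 5.** The function $r$ is **aggregative** on a box $B=\prod_iB_i$ if there are

- a number $\kappa\in\{-1,0,1\}$,
- continuous, strictly increasing functions $y_i=f_i(q_i)$ on $B_i$, each having a zero, and
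- a multi-affine polynomial $P$ with $1+\kappa P(y)>0$ throughout $B$,

such that for every $i$ and every $q\in B$,
$$r_i(q)=U_i(q_i,\sigma_i)+A_i(q_{-i}),\qquad \sigma_i=\frac{\partial P(y)/\partial y_i}{1+\kappa P(0,y_{-i})}.$$
Here $A_i$ is arbitrary, and $U_i$ is continuous with strictly increasing differences.

The index $\sigma_i$ depends only on $q_{-i}$.

**Theorem 2.** *Let $r$ be aggregative on $B$. Suppose each publisher $i$ chooses $x_i$ from a compact metric space $X_i$ and receives $r_i(q)-c_i(x_i)$, where $c_i$ and $q_i:X_i\to B_i$ are continuous. Then every $\varepsilon$-best response dynamics converges. In particular, a ranking function that is aggregative on $[0,1]^n$ is stable.*

*Proof.* We may shrink $B$ to a compact box that contains the attainable distances and the zeros of the $f_i$. For $\kappa=0$, put $\phi=P$ and $\Psi(y,s)=ys$. Otherwise put $\phi=\kappa\ln(1+\kappa P)$ and $\Psi(y,s)=\kappa\ln(1+\kappa ys)$. Since $P$ is affine in $y_i$,
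$$\phi(y)=\Psi(y_i,\sigma_i)+\phi(0,y_{-i}).\tag{1}$$
The derivative $\Psi_s(y,s)=y/(1+\kappa ys)$ is strictly increasing in $y$.

The best responses of publisher $i$ depend only on the value $s$ of $\sigma_i$, which ranges over a compact interval. Let $Y_i(s)$ be the largest $y_i$ among these best responses. By strictly increasing differences, any best response to a larger $s$ has a weakly larger $y_i$ than any best response to a smaller $s$. Define the bounded functions
$$V_i(s)=\int^s\Psi_s(Y_i(t),t)\,\mathrm dt,\qquad C_i(y)=\max_s\,[\Psi(y,s)-V_i(s)].$$

Let $x$ be a best response to $s'$, with $y=f_i(q_i(x))$. Monotonicity gives, for every $s$,
$$G(x,s',s):=[\Psi(y,s')-V_i(s')]-[\Psi(y,s)-V_i(s)]=\int_{s'}^s\big[\Psi_s(Y_i(t),t)-\Psi_s(y,t)\big]\mathrm dt\ge0 .$$
Hence $C_i(y)=\Psi(y,s')-V_i(s')$. By (1), a move from $x$ to a best response to the current index $s$ raises
$$\Phi=\phi(y)-\sum_jC_j(y_j)$$
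by exactly $G(x,s',s)$.

Suppose that $G(x,s',s)=0$ and $s\ne s'$. Then $Y_i=y$ almost everywhere between $s'$ and $s$. The best response correspondence has a closed graph, so some best response to $s$ has the same distance as $x$. Since $x$ is a cheapest action at that distance, $x$ is itself a best response to $s$.

Now consider the triples $(x,s',s)$ in which $x$ is a best response to $s'$ and is at least $\varepsilon$ short of optimal against $s$. They form a compact set, on which $G$ is continuous and positive. So $G\ge\eta$ there for some $\eta>0$. Every move other than a publisher's first therefore raises $\Phi$ by at least $\eta$. Since $\Phi$ is bounded and there are at most $n$ first moves, the dynamics converges. ∎

### 5.2 Menus and Short Cycles

A **menu game** gives each publisher a finite set $M_i\subset(0,1)$ of distances and the utility $r_i(q)-c_i(q_i)$, where the costs $c_i:M_i\to\mathbb R$ are arbitrary. The next lemma, proved in the Appendix, lets us work with such games.

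**Lemma 1.** *A ranking function is acyclic if and only if no menu game has a strict cycle. If some menu game has no PNE, then some publishers' game has no PNE.*

Consider a closed path on which each moving publisher $i$ goes once from $a_i$ to $a_i+h_i$, facing $z$, and returns once, facing $z'$. Her **gain** is the sum of her two exposure changes:
$$\Gamma_i=r_i(a_i+h_i,z)-r_i(a_i,z)+r_i(a_i,z')-r_i(a_i+h_i,z').$$
If all gains are positive, we can choose costs so that each move of $i$ raises her utility by $\Gamma_i/2$. This gives a strict cycle. If all gains are negative, we reverse the path. So under an acyclic $r$, *the gains never share a strict sign*.

The **ring** on $m\ge3$ cyclically ordered publishers is the path on which the set of displaced publishers runs through
$$\{1\},\{1,2\},\{2\},\{2,3\},\dots,\{m\},\{m,1\},\{1\}.$$
Publisher $i$ leaves while $i-1$ is displaced and returns while $i+1$ is displaced. Thus
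$$\Gamma_i=h_i\,(J_{i,i-1}h_{i-1}-J_{i,i+1}h_{i+1})+O(|h|^3).\tag{2}$$

Let $\Omega\subseteq(0,1)^n$ be the set on which no $J_{ij}$ vanishes. By obliviousness, $\Omega$ has full measure unless every $J_{ij}$ is identically zero.

**Lemma 2.** *If $J_{12}J_{21}<0$ somewhere, then some menu game has a strict cycle and no PNE. If $r$ is acyclic, then on $\Omega$ the weights $w_1=1$ and $w_j=J_{1j}/J_{j1}$ are positive and satisfy*
$$w_iJ_{ij}=w_jJ_{ji}\qquad(i\ne j).\tag{3}$$

*Proof.* Consider the path on which 1 leaves, 2 leaves, 1 returns and 2 returns, with $h_1=h_2=h$. The gains are $-h^2J_{12}$ and $h^2J_{21}$, up to $O(h^3)$. If $J_{12}J_{21}<0$, they share a sign, and we get a strict cycle through all four profiles. This proves the first claim and the positivity of the weights.

Next take a ring of three publishers at a point of $\Omega$. The three products $h_ih_{i+1}$ can be prescribed freely, provided that their product is positive. Choose them so that the numbers $J_{i,i+1}h_ih_{i+1}$ share a sign and the three ratios $J_{i,i-1}h_{i-1}/(J_{i,i+1}h_{i+1})$ are equal. The common ratio is the cube root of $J_{13}J_{21}J_{32}/(J_{12}J_{23}J_{31})$.

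Unless this ratio is $1$, the gains (2) share a sign once $h$ is scaled down. Hence $J_{1i}J_{ij}J_{j1}=J_{1j}J_{ji}J_{i1}$ for distinct $i,j\neq1$, which is (3). ∎

### 5.3 Ranking Functions Without a Single Index

**Definition 6.** The function $r$ **has a single index** if $J_{ij}\,\partial_iJ_{ik}\equiv J_{ik}\,\partial_iJ_{ij}$ for all distinct $i,j,k$.

In words, the relative influence $J_{ij}/J_{ik}$ of two rivals on publisher $i$ does not depend on her own distance.

**Theorem 3.** *Let $n\ge4$, and suppose that $r$ does not have a single index. The following are equivalent.*

1. *$r$ is acyclic.*
2. *$r$ is stable.*
3. *Every $\varepsilon$-better response dynamics converges in every publishers' game with $r$.*
4. *$r$ is potential.*

The implications $4\Rightarrow3\Rightarrow2\Rightarrow1$ follow from Theorem 1 and the definitions. The remaining implication rests on the next lemma. Put
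$$\theta=J_{12}/J_{21},\qquad E_j=\partial_1(\theta J_{2j})-\partial_1\partial_2\partial_jr_1\quad(j\ge3).$$

**Lemma 3.** *If $n\ge4$ and $r$ is acyclic and does not have a single index, then $\partial_1(E_3/J_{13})\equiv0$.*

*Proof.* **Step 1: the setting.** Fix $q_{-1}\in(0,1)^{n-1}$ such that none of the functions $J_{ij}$ and $J_{13}\partial_1J_{14}-J_{14}\partial_1J_{13}$ vanishes identically in $q_1$. Such points are dense. Write $a_0=q_2$ and $z=(q_3,q_4)$. Publishers $5,\dots,n$ never move. For a function $F$ of the profile, let $F(x)$ be its value at $(x,a_0,z)$.

The functions just listed have no zeros on some interval $I=(a_0,a_0+\eta)$. Orient the axes of publishers 3 and 4 so that $J_{13},J_{14}>0$ on $I$. This leaves $E_j/J_{1j}$ unchanged, and Lemma 2 gives $J_{31}>0$ on $I$. Exchanging the names 3 and 4 if necessary, assume that $J_{14}/J_{13}$ is strictly decreasing on $I$.

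For $j=3,4$ define
$$v_j(x)=\partial_jr_1(x)-\partial_jr_1(a_0),$$
$$H_j(x)=\theta J_{2j}(x)-\partial_2\partial_jr_1(x)+\partial_2\partial_jr_1(a_0)-J_{1j}(a_0).$$
Then $v_j'=J_{1j}$ and $H_j'=E_j$. We will show that $H_3/v_3$ is constant on $I$.

Fix $a_1<a_2$ in $I$. Take vectors $b^1=(b_0,0)$ and $b^2=(b_3,b_4)$ with
$$v(a_1)\cdot b^1+v(a_2)\cdot b^2=0,\tag{4}$$
$$b_0>0,\qquad b_3>0>b_4,\qquad v(a_1)\cdot(b^1+b^2)<0,\qquad v'(a_2)\cdot b^2\ne0.\tag{5}$$
The curve $v$ starts at the origin and has strictly decreasing positive slope. So the last two conditions hold when $b_0=0$ and $b^2=(v_4(a_2),-v_3(a_2))$. Consequently, (5) defines a nonempty open subset of the plane (4) in the variables $(b_0,b_3,b_4)$.

We claim that
$$D:=H(a_1)\cdot b^1+H(a_2)\cdot b^2=0 .$$
Assume that $D\ne0$. We construct a strict cycle.

**Step 2: the path.** For a small $\delta>0$ and parameters $\alpha_0,\alpha_1,\alpha_2,\tau$, let
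$$a_t'=a_t+\delta\alpha_t,\qquad z^0=z,\qquad z^1=z+\delta b^1,\qquad z^2=z^1+\delta b^2+\delta^2(\tau,0).$$
The path starts at $(a_0,a_0',z^0)$. It runs down the left column and then down the right column.

| First half | Second half |
|---|---|
| 1 moves $a_0\to a_1$ | 2 moves $a_0'\to a_2'$ |
| 3 moves $z^0\to z^1$ | 3 and 4 move $z^2\to z^1$ |
| 1 moves $a_1\to a_2$ | 2 moves $a_2'\to a_1'$ |
| 3 and 4 move $z^1\to z^2$ | 3 moves $z^1\to z^0$ |
| 1 moves $a_2\to a_0$ | 2 moves $a_1'\to a_0'$ |

Publishers 3 and 4 move one at a time, in an order encoded by $\chi$. For $\chi=1$, publisher 3 goes first in both halves. For $\chi=-1$, publisher 4 does. For $\chi=0$, the second half reverses the order used in the first.

**Step 3: the gains.** Let $\Gamma_1$ and $\Gamma_2$ be the sums of the three exposure changes of publishers 1 and 2. Write $\Gamma_1=F(a;a_0')$, where $a=(a_0,a_1,a_2)$ and the second argument is the position of the waiting publisher. By obliviousness, $\Gamma_2=-F(a';a_0)$. Moreover,
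$$F(a;p)=-\delta\sum_{t=1,2}\big[\nabla_zr_1(a_t,p,z)-\nabla_zr_1(a_0,p,z)\big]\cdot b^t+\delta^2F_2(a;p;\delta)$$
with $F_2$ smooth. Therefore $\Gamma_1+\Gamma_2=\delta^2L_0+O(\delta^3)$, where
$$L_0=\sum_{t=1,2}\ \sum_{j=3,4}b^t_j\,\big[\alpha_tJ_{1j}+\alpha_0(H_j-\theta J_{2j})\big](a_t).$$

Publisher 3 makes and reverses two steps, and publisher 4 makes and reverses one. A step between $z^{t-1}$ and $z^t$ is made facing $(a_t,a_0')$ and reversed facing $(a_0,a_t')$. By obliviousness, the latter is the same as facing $(a_t',a_0)$. The gains of these three steps are thus $\delta^2L_1$, $\delta^2L_3$ and $\delta^2L_4$, up to $O(\delta^3)$, where
$$\begin{aligned}
L_1&=b_0\,[\alpha_0J_{32}-\alpha_1J_{31}](a_1),\\
L_3&=b_3\,[\alpha_0J_{32}-\alpha_2J_{31}-\chi b_4J_{34}](a_2),\\
L_4&=b_4\,[\alpha_0J_{42}-\alpha_2J_{41}+\chi b_3J_{43}](a_2).
\end{aligned}$$
Since $w_2=\theta$, equation (3) gives
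$$L_0+w_3(a_1)L_1+w_3(a_2)L_3+w_4(a_2)L_4=\alpha_0D.\tag{6}$$

Regard $L_0,L_1,L_3,L_4$ as linear forms in four real variables $(\alpha_0,\alpha_1,\alpha_2,\chi)$. They are linearly independent. Indeed, if all four vanish, then (6) gives $\alpha_0=0$, the form $L_1$ gives $\alpha_1=0$, the form $L_0=\alpha_2\,v'(a_2)\cdot b^2$ gives $\alpha_2=0$, and $L_3$ gives $\chi=0$.

We can therefore make all four forms positive. After multiplying the variables by a positive constant, we have $\chi\in\{-1,0,1\}$.

By (4), $\Gamma_1=\delta^2(C-\tau v_3(a_2))+O(\delta^3)$ with $C$ independent of $\tau$. Choose $\tau$ so that this coefficient is $L_0/2$. For small $\delta$, all five gains are now positive and of order $\delta^2$.

**Step 4: the moves are best responses.** Give each publisher the menu of distances that she visits. Choose the costs so that each of the five gains is divided equally among the moves that compose it. Every move then raises the mover's utility by a positive amount of order $\delta^2$. It remains to check that each mover's third option is worse.

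Up to $O(\delta^2)$, publisher 1 is indifferent between $a_0$ and $a_1$ at $z^0$, between $a_1$ and $a_2$ at $z^1$, and between $a_2$ and $a_0$ at $z^2$. Hence, up to $O(\delta^2)$:

- at $z^0$, the option $a_2$ is worse than $a_1$ by $\delta\,(v(a_2)-v(a_1))\cdot b^1>0$;
- at $z^1$, the option $a_0$ is worse than $a_1$ by $\delta\,v(a_1)\cdot b^1>0$;
- at $z^2$, the option $a_1$ is worse than $a_0$ by $-\delta\,v(a_1)\cdot(b^1+b^2)>0$.

The same estimates hold for publisher 2.

For publisher 3, put $g=\partial_3r_3(a_2)-\partial_3r_3(a_1)$, which is positive because $J_{31}>0$ on $I$. When she moves between $z^0_3$ and $z^1_3$, the option $z^2_3$ is worse by $\delta b_3g+O(\delta^2)$. When she moves between $z^1_3$ and $z^2_3$, the option $z^0_3$ is worse by $\delta b_0g+O(\delta^2)$. Publisher 4 has only two options. The path is therefore a strict cycle, which is a contradiction.

**Step 5: the identity.** We have shown that $D$ vanishes on an open subset of the plane (4). So $(H_3(a_1),H_3(a_2),H_4(a_2))$ is proportional to $(v_3(a_1),v_3(a_2),v_4(a_2))$. Hence $H_3/v_3$ is constant on $I$, and so is $E_3/J_{13}=H_3'/v_3'$.

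Allowing for the possible exchange of 3 and 4, the product $\partial_1(E_3/J_{13})\cdot\partial_1(E_4/J_{14})$ vanishes on $I$. By analyticity it vanishes on a dense set of lines, and hence identically. One factor is therefore identically zero, and by obliviousness both are. ∎

*Proof of Theorem 3.* Let $r$ be acyclic. By (3), $\theta J_{23}=w_2J_{23}=w_3J_{32}$, so $E_3$ is unchanged when the roles of publishers 2 and 3 are exchanged. Lemma 3 and obliviousness then show that both $E_3/J_{13}$ and $E_3/J_{12}$ are independent of $q_1$.

If $E_3\not\equiv0$, then $J_{12}/J_{13}$ is independent of $q_1$, and $r$ has a single index. So $E_3\equiv0$. Since $\partial_1\partial_2\partial_3r_1=\partial_3(\theta J_{21})$ and $\partial_1J_{23}=\partial_3J_{21}$, this says
$$J_{23}\,\partial_1\theta=J_{21}\,\partial_3\theta.\tag{7}$$

Let $\theta_{ij}=J_{ij}/J_{ji}=1/\theta_{ji}$, and suppose that $\theta$ is not constant. By (7) and its permutations, no first partial derivative of $\theta_{ij}$ vanishes identically, and
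$$\partial_k\theta_{ij}/\partial_l\theta_{ij}=J_{ik}/J_{il}\qquad(k,l\ne i).$$
The same holds with $j$ in place of $i$ on the right, for $k,l\neq j$. So $J_{ik}/J_{il}$ is the same function $R_{kl}$ for all $i\notin\{k,l\}$. Also, $\partial_k\theta_{ij}/\partial_l\theta_{ij}=R_{kl}$ whenever $\{i,j\}\ne\{k,l\}$. Taking $k\le2<l$, we see that $\theta_{12}$ and $\theta_{34}$ have parallel gradients.

The nonzero functions $F=\theta_{12}-\theta_{21}$ and $G=\theta_{34}-\theta_{43}$ therefore have parallel gradients. In the coordinates $s=q_1-q_2$ and $p=(q_1+q_2,q_3,\dots,q_n)$, expand
$$F=s^a\big(A(p)+O(s)\big),\qquad G=s^b\big(B(p)+O(s)\big),$$
where $a,b$ are integers and $A,B$ are nonzero quotients of analytic functions. Since $F$ is odd in $s$, the integer $a$ is odd.

The leading term of $\partial_sF\,\nabla_pG=\partial_sG\,\nabla_pF$ gives $aA\nabla B=bB\nabla A$. So $B^a/A^b$ is a nonzero constant. But exchanging $q_3$ and $q_4$ fixes $A$ and negates $B$, so it negates this constant. This is a contradiction.

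Hence $\theta$ is a positive constant. Obliviousness gives $\theta=1/\theta$, so $\theta=1$ and $r$ is potential. ∎

### 5.4 The Classification

**Theorem 4.** *Let $n\ge4$, and let $r$ be an oblivious, real-analytic ranking function.*

*(a) If $r$ is acyclic, then either $r$ is potential, or almost every $q\in(0,1)^n$ lies in an open box on which $r$ is aggregative.*

*(b) Suppose that $J_{12}$ has no zero in $(0,1)^n$. Then $r$ is acyclic if and only if it is potential or aggregative on $(0,1)^n$.*

*Proof.* A **tetrad** is a function $J_{ik}J_{jl}-J_{il}J_{jk}$ with $i,j,k,l$ distinct. By obliviousness, either every tetrad vanishes identically or none does. We use two lemmas, which are proved in the Appendix. In both, $n\ge4$ and $r$ is acyclic with a single index.

**Lemma 4.** *If the tetrads vanish identically, then $r$ is aggregative on every open box contained in $\Omega$. Otherwise, every point of $\Omega$ at which no tetrad vanishes lies in an open box on which $r$ is aggregative.*

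**Lemma 5.** *If $\Omega=(0,1)^n$, then $r$ is aggregative on $(0,1)^n$.*

Let $r$ be acyclic and not potential. Then $\Omega$ has full measure, and $r$ has a single index by Theorem 3. Lemma 4 gives (a), and Lemma 5 gives the necessity in (b).

Conversely, a potential function is acyclic. If $r$ is aggregative on $(0,1)^n$, then Theorem 2 excludes strict cycles in all menu games, so $r$ is acyclic by Lemma 1. ∎

For $n=2$ the answer is elementary. The identity $r_1+r_2=1$ gives $J_{21}=-J_{12}$. By Lemma 2, $r$ is acyclic if and only if $J_{12}\equiv0$, that is, $r_1=\frac12+F(q_2)-F(q_1)$ for some function $F$.

### 5.5 The Softmax Ranking Functions

We return to the running example.

**Corollary 1.** *Let $n\ge2$. The slate softmax is stable if and only if $\beta\le|\ln\frac{n-m}{m}|$. For every larger $\beta$, some publishers' game has no PNE.*

*Proof.* Newton's inequalities give $e_{m-2}e_m<e_{m-1}^2$ in the $n-2$ weights other than $\omega_i$ and $\omega_j$. Hence $\partial s_i/\partial\omega_j<0$. The odds $\omega_is_i$ therefore range over the interval from $e^{-\beta}\frac m{n-m}$ to $e^{\beta}\frac m{n-m}$. Also,
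$$\frac{\partial^2}{\partial\omega\,\partial s}\,\frac{\omega s}{1+\omega s}=\frac{1-\omega s}{(1+\omega s)^3}.\tag{8}$$

Suppose that $\beta$ is at most the threshold, and let $\kappa$ be the sign of $n-2m$. Then (8) has the sign of $\kappa$ on the whole range of $(\omega_i,s_i)$, except possibly at one corner. Take $y_i=1-\omega_i$ and $P=\kappa(e_m(\omega)-1)$. Then $1+\kappa P=e_m(\omega)>0$ and $\sigma_i=-\kappa s_i/(1+s_i)$. So $r_i$ has strictly increasing differences in $(q_i,\sigma_i)$, and Theorem 2 applies.

Now suppose that $\beta$ exceeds the threshold. By (8), $J_{ij}$ has the sign of $2\pi_i-1$. If $m\le n/2$, then $\pi_1>\frac12$ at $q=(0,1,\dots,1)$, and $\pi_2=\frac{m-\pi_1}{n-1}<\frac12$ there. If $m>n/2$, the reverse inequalities hold at $q=(1,0,\dots,0)$. In both cases $J_{12}J_{21}<0$, and Lemmas 2 and 1 complete the proof. ∎

For $n=2$ the threshold is zero. This confirms the hypothesis in [15] that softmax fails to converge in some instance for each $\beta$. For large $n$, a stable softmax can give the best document half of the exposure, while linear ranking gives it at most $2/n$.

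The usual way to fill several positions is the Plackett–Luce rule, which draws documents one after another by softmax, without replacement. It behaves differently.

**Corollary 2.** *Let $n\ge4$. Suppose the first two documents of a Plackett–Luce list receive exposures $1-\rho$ and $\rho$, where $0<\rho<1$. For every $\beta>0$, some publishers' game has a strict cycle.*

*Proof.* Put $W=\sum_j\omega_j$ and $W_j=W-\omega_j$. Then
$$r_i=(1-n\rho)\frac{\omega_i}{W}+\rho\sum_{j\ne i}\frac{\omega_i}{W_j}.$$
Being potential and having a single index are unaffected by passing to the coordinates $\omega$. In these coordinates,
$$J_{12}=(1-n\rho)\frac{2\omega_1-W}{W^3}+\rho\sum_{j\ge3}\frac{2\omega_1-W_j}{W_j^3}.$$
Fix generic values of $\omega_{-1}$, and consider rational functions of $\omega_1$. At $W_3=0$, both $J_{12}$ and $J_{12}-J_{21}$ have a pole, while the nonzero function $J_{13}$ has none. So $r$ is not potential, and $J_{12}/J_{13}$ depends on $\omega_1$. Theorem 3 applies. ∎

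## 6 Discussion

Among oblivious analytic ranking functions with four or more publishers, freedom from best response cycles in all instances has only two sources. Linear ranking exemplifies the first, and softmax with small $\beta$ exemplifies the second. For functions without a single index, the usual test of checking for an exact potential is conclusive. For functions with a single index, it can wrongly reject a stable rule, and the aggregative form must be checked too.

**Limitations and future work.** The case $n=3$ remains open, because the cycle in Lemma 3 needs four publishers. Analyticity is used to spread identities across the domain, so threshold rules and other piecewise functions are not covered. When $J_{12}$ has zeros, our description of the aggregative case is only local.

Like the potential theorem of [15], our notion of stability ranges over all semi-metrics. Our counterexamples use semi-metrics that confine each publisher to at most three documents. For one fixed distance, such as the squared Euclidean distance, more ranking functions may be stable. Finally, we have not compared the users' welfare attainable in the two families.

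## Appendix: Omitted Proofs of the Auxiliary Lemmas

### Proof of Lemma 1

Take a strict cycle in a publishers' game. Every document that a moving publisher uses is her unique best response at some step, so her documents have distinct distances. These distances, with their costs, form a menu game with a strict cycle. A small perturbation moves the menus into $(0,1)$.

Conversely, take a menu game with a strict cycle, or with no PNE. Both properties survive small perturbations. We may therefore assume that the menus are disjoint and that each $c_i$ has a unique minimizer $x_0^i$. Normalize $c_i(x_0^i)=0$.

Let $X=[0,1]$ and $x^*=0$, and let $\gamma$ be the smallest gap between points of $\{0\}\cup\bigcup_iM_i$. Define
$$b(x,y)=\min_{i\in N,\ m\in M_i\setminus\{x_0^i\}}\Big[\frac{c_i(m)}\lambda+\frac{|x-m|+|y-x_0^i|}\gamma\Big],$$
$$d(x,y)=\min\{|x-y|,\ b(x,y),\ b(y,x)\}.$$
This is a continuous semi-metric bounded by $1$, and $d(x,0)=x$. Moreover,
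$$\lambda d(x,x_0^i)=\min\Big\{\lambda|x-x_0^i|,\ \min_{m\in M_i\setminus\{x_0^i\}}\big[c_i(m)+\lambda|x-m|/\gamma\big]\Big\}.$$

For large $\lambda$, this cost equals $c_i$ on $M_i$. At every $x$, it is at least $c_i(m)+\lambda|x-m|$ for some $m\in M_i$. If $\lambda$ also exceeds the Lipschitz constant of $r$, every document outside $M_i$ is strictly dominated by one inside. The two games then have the same best responses. ∎

### Proof of Lemma 4

We begin with an observation.

**Observation 1.** *Let $B\subseteq\Omega$ be an open box, and let $\sigma(q_{-i})$ be smooth. Suppose that throughout $B$ the row $(J_{ij})_{j\ne i}$ is a positive multiple of $\nabla\sigma$. Then $r_i=U(q_i,\sigma)+A(q_{-i})$ on $B$, where $U$ is smooth and has strictly increasing differences. In particular, the gain $\Gamma_i$ has the sign of $h_i(\sigma(z)-\sigma(z'))$.*

To see this, reflect coordinates so that $\sigma$ is strictly increasing in each. Its level sets are connected. Indeed, let $z,z'$ lie on one level, and let $p$ run along the segment between them. The broken line from $z\wedge z'$ through $p$ to $z\vee z'$ meets that level in exactly one point, which moves continuously from $z$ to $z'$.

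For a fixed $a\in B_i$, the function $r_i(q_i,\cdot)-r_i(a,\cdot)$ has gradient parallel to $\nabla\sigma$. It is therefore a smooth function $U(q_i,\sigma)$, whose mixed derivative is the given positive multiple. This proves the observation.

Now let $B\subseteq\Omega$ be an open box and let $q^*\in B$. Put
$$s_i(q_{-i})=\partial_ir_i(q_i^*,q_{-i}),\qquad K_{ij}=\partial_js_i .$$
Since $r$ has a single index, Observation 1 applies to $s_i$. After rescaling each weight from Lemma 2, we have positive analytic functions $w_i$ such that
$$S_{ij}:=w_iK_{ij}=S_{ji}.$$
The tetrads are positive multiples of $S_{ik}S_{jl}-S_{il}S_{jk}$.

**Case I: the tetrads vanish identically.** The ratio $R_{kl}=K_{ik}/K_{il}$ is the same for all $i\notin\{k,l\}$. Since $K_{ik}$ and $K_{il}$ do not depend on $q_i$, this ratio depends only on $(q_k,q_l)$. Also $R_{kl}R_{lj}=R_{kj}$, since $n\geq 4$.

Put $\varphi_k(q_k)=R_{k1}(q_k,q_1^*)$ for $k\ge2$. The function $\varphi_1=R_{1k}\varphi_k$ is the same for every $k\geq 2$, so it depends only on $q_1$. Thus $K_{ij}=\mu_i\varphi_j$ for some nonvanishing functions $\mu_i$. Since $K_{ij}K_{ji}>0$, the products $\mu_i\varphi_i$ all have one sign $\epsilon$.

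Take $\kappa=0$ and
$$f_j=\int_{q_j^*}^{q_j}|\varphi_j|,\qquad P=\epsilon\sum_{i<j}\operatorname{sgn}(\varphi_i\varphi_j)\,y_iy_j .$$
Then $\partial_j\sigma_i=\operatorname{sgn}(\mu_i)\varphi_j$. By Observation 1, $r$ is aggregative on $B$.

**Case II: no tetrad vanishes at $q^*$.** Shrink $B$ so that no tetrad vanishes on it. Let $\ell_{ij}=\partial_j\ln|K_{ij}|$.

*Step 1: odd rings close.* Take a ring of $m\in\{3,5\}$ publishers at a point $q\in B$. The gain of $i$ vanishes exactly when
$$s_i(q+h_{i-1}\mathbf e_{i-1})=s_i(q+h_{i+1}\mathbf e_{i+1}),\tag{9}$$
where $\mathbf e_j$ is the $j$th unit vector. Set $h_1=t$. Since $m$ is odd, the equations for $i=2,4,\dots,2m-2\pmod m$ successively determine all the other steps. They are analytic functions
$$h_j=\eta_j(t+\xi_jt^2/2)+O(t^3),\qquad \eta_j\neq0 .$$

The one remaining equation must also hold for small $t$. Otherwise, we could solve the first $m-1$ equations with tiny errors of prescribed signs, so that all gains had the sign of the last one.

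The first-order terms of (9) show that $\eta_i\eta_{i+1}S_{i,i+1}$ has one value $C\neq0$ for all $i$. The second-order terms give $\xi_{i-1}+\ell_{i,i-1}\eta_{i-1}=\xi_{i+1}+\ell_{i,i+1}\eta_{i+1}$. Summing over $i$,
$$\sum_j\eta_j(\ell_{j+1,j}-\ell_{j-1,j})=0.\tag{10}$$

*Step 2: solving these equations.* We show that there are unique functions $\alpha_j,\gamma_i$ with
$$\ell_{ij}=\alpha_j+\gamma_iK_{ij}\qquad(i\ne j).\tag{11}$$
Every array of this form satisfies (10). If $\alpha_j+\gamma_iK_{ij}=0$ for all $i\neq j$, then $\gamma_iK_{ik}=\gamma_jK_{jk}$ and $\gamma_iK_{il}=\gamma_jK_{jl}$. The nonzero tetrads force $\gamma=0$, and then $\alpha=0$. This proves uniqueness. It also shows that on four publishers, the arrays (11) form an 8-dimensional subspace of a 12-dimensional space.

The four equations (10) for the triangles on four publishers are independent. Indeed, the unknowns $\ell_{ij},\ell_{ji}$ occur only in the triangles $ijk$ and $ijl$. Their coefficients there are proportional to $(-S_{ik},S_{jk})$ and $(-S_{il},S_{jl})$, which are independent vectors. So (11) holds on four publishers.

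Suppose (11) holds on a set of at least four publishers, and add a publisher $o$. Subtracting an array of the form (11), we may assume that $\ell=0$ on the old set. For distinct old publishers $i,j,k,l$, equation (10) for each of the rings $(o,i,l)$ and $(o,i,j,k,l)$ becomes
$$\frac{\eta_o^2}{C}\,(\ell_{io}-\ell_{lo})=\frac{\ell_{oi}}{S_{oi}}-\frac{\ell_{ol}}{S_{ol}} .$$
For the triangle, $\eta_o^2/C=S_{il}/(S_{oi}S_{ol})$. For the pentagon, $\eta_o^2/C=S_{ij}S_{kl}/(S_{jk}S_{oi}S_{ol})$. These differ because the tetrads are nonzero, so both sides vanish. Thus $\ell_{io}$ and $\ell_{oi}/S_{oi}$ are independent of $i$, and (11) extends to $o$.

This proves (11) for all publishers. The functions $\alpha_j,\gamma_i$ are analytic, since they solve an injective linear system with analytic coefficients.

*Step 3: normalizing the weights.* Neither $\ell_{ij}$ nor $K_{ij}$ depends on $q_i$. Differentiating (11) gives
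$$\partial_i\alpha_j=-2\kappa_iS_{ij},\qquad\text{where }\kappa_i:=\partial_i\gamma_i/(2w_i).\tag{12}$$
Since $K_{ij}=(w_j/w_i)K_{ji}$ and $K_{ji}$ does not depend on $q_j$, we also have $\ell_{ij}=\partial_j\ln(w_j/w_i)$. Define the 1-form $\nu=\sum_j(\partial_j\ln w_j-\alpha_j)\,\mathrm dq_j$. Then (11) becomes
$$\mathrm d\ln w_i=\nu+\alpha_i\,\mathrm dq_i-\gamma_i\,\mathrm ds_i .\tag{13}$$

Hence $\mathrm d\nu=\mathrm dq_i\wedge\mathrm d\alpha_i+\mathrm d\gamma_i\wedge\mathrm ds_i$ for every $i$. By (12), the $(i,j)$ coefficient of $\mathrm d\nu$ is $2(\kappa_i-\kappa_j)S_{ij}$. The identity $\mathrm d\nu\wedge\mathrm dq_1\wedge\mathrm ds_1=0$ now gives
$$(\kappa_2-\kappa_3)S_{23}S_{14}+(\kappa_3-\kappa_4)S_{34}S_{12}+(\kappa_4-\kappa_2)S_{24}S_{13}=0 .$$
Adding the same equation with the labels $1\leftrightarrow2$ and $3\leftrightarrow4$ exchanged, we get
$$(\kappa_1+\kappa_2-\kappa_3-\kappa_4)(S_{14}S_{23}-S_{13}S_{24})=0 .$$
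This holds for every labeling. So all the $\kappa_i$ equal one function $\kappa$, and $\mathrm d\nu=0$.

Write $\nu=\mathrm d\psi$ and multiply all the weights by $e^{-\psi}$. This makes $\nu=0$ and keeps the $\kappa_i$ equal. By (13), $w_i=W_i(q_i,s_i)$ for some function $W_i$, and $\gamma_i=-\partial_s\ln W_i$. So $\kappa$ is a function of $(q_i,s_i)$ for every $i$.

The forms $\mathrm dq_1,\mathrm ds_1,\mathrm dq_2,\mathrm ds_2$ are independent because the tetrads are nonzero. Hence $\kappa$ is constant. Multiplying the weights by a positive constant, we arrange that $\kappa\in\{-1,0,1\}$.

*Step 4: integration.* The functions $\psi_i=\int^{s_i}W_i(q_i,s)\,\mathrm ds$ satisfy $\partial_j\psi_i=S_{ij}=\partial_i\psi_j$. So some $\phi$ has $\partial_i\partial_j\phi=S_{ij}$ for all $i\ne j$. Subtracting functions of one variable, assume that $\phi$ vanishes on the coordinate lines through $q^*$.

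By (12), $a_i:=\alpha_i+2\kappa\,\partial_i\phi$ depends only on $q_i$. By (13), $\partial_iS_{ij}=\alpha_iS_{ij}$. It follows that
$$\partial_i^2\phi+\kappa(\partial_i\phi)^2-a_i\,\partial_i\phi$$
has zero derivative in every $q_j$ with $j\ne i$. It vanishes on the $i$th coordinate line, so it vanishes everywhere.

Put $P=\phi$ if $\kappa=0$, and $P=\kappa(e^{\kappa\phi}-1)$ otherwise. Then $\partial_i^2P=a_i\,\partial_iP$ and $1+\kappa P>0$. Let $f_i$ solve $f_i''=a_if_i'$ with $f_i(q_i^*)=0$ and $f_i'>0$. Then $P$ is multi-affine in the variables $y_i=f_i(q_i)$. By (1),
$$S_{ij}=f_i'\,(1+\kappa y_i\sigma_i)^{-2}\,\partial_j\sigma_i .$$
Observation 1 therefore applies to $\sigma_i$, and $r$ is aggregative on $B$. ∎

**Remark 1** (The ratio indices are needed). Take any smooth aggregative representation with $f_i'>0$, at a point of $\Omega$ where no tetrad vanishes. With $\sigma_i$ in place of $s_i$, direct differentiation gives (11) with $\gamma_i=2\kappa y_i/(1+\kappa y_i\sigma_i)$. So $\kappa$ is the sign of $\partial_i\gamma_i$, which is unchanged by a smooth increasing change of the index.

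For the slate softmax with $m=2$, the tetrads are nonzero multiples of $(\omega_i-\omega_j)(\omega_k-\omega_l)$ on $\Omega$. For $n\ge5$ and $\beta\le\ln\frac{n-2}{2}$, this rule is stable and has $\kappa=1$. It therefore has no smooth representation with $\kappa=0$.

### Proof of Lemma 5

In Case I, Lemma 4 applies to the whole cube. In Case II, let $\kappa,f,P$ be the representation just constructed on a small box $B\ni q^*$. Recall that $P$ vanishes on the coordinate axes. We extend this representation to $(0,1)^n$.

Let $\Pi=1+\kappa P$, and let subscripts on $P$ and $\Pi$ denote derivatives in $y$. Put $\Delta_{ij}=\Pi P_{ij}-\kappa P_iP_j$, so that
$$\partial\sigma_i/\partial y_j=\Delta_{ij}/\Pi(0,y_{-i})^2.$$
The polynomial $\Delta_{ij}$ does not involve $y_i$ or $y_j$. It has degree at most two in each other variable, and at most one if $\kappa=0$. On $B$ it has the sign of $J_{ij}$, and
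$$J_{ik}\,f_j'\,\Delta_{ij}=J_{ij}\,f_k'\,\Delta_{ik}.\tag{14}$$

*Step 1: extending the coordinates.* On the $j$th coordinate line through $q^*$, equation (14) reads
$$f_j'=\chi(q_j)\,(b_0+b_1f_j+b_2f_j^2),$$
where $b_0\ne0$ and $\chi$ is analytic and has no zero on $(0,1)$. Solve the linear system
$$p_j'=\chi\,(\tfrac{b_1}2p_j+b_0z_j),\qquad z_j'=-\chi\,(b_2p_j+\tfrac{b_1}2z_j),\qquad (p_j,z_j)(q_j^*)=(0,1).$$
The solution is analytic on $(0,1)$, and $f_j=p_j/z_j$ near $q_j^*$. We use this formula to extend $f_j$, for now allowing poles.

The quantity $b_0z_j^2+b_1p_jz_j+b_2p_j^2$ is constant. So $V_j:=p_j'z_j-p_jz_j'=\chi b_0$ never vanishes. It is positive, since $f_j'=V_j/z_j^2$.

*Step 2: the $\Delta_{ij}$ do not vanish.* The functions $\hat\Delta_{ij}=\Delta_{ij}(f(q))\prod_{l\ne i,j}z_l^2$ are analytic on the open cube. By analytic continuation of (14),
$$J_{ik}V_j\hat\Delta_{ij}=J_{ij}V_k\hat\Delta_{ik}$$
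everywhere. So all the $\hat\Delta_{ij}$ have the same zero set. This set is invariant under changing any one coordinate, because $\hat\Delta_{ij}$ does not involve $q_i$. It misses $B$, so it is empty.

If $\kappa=0$, then $\hat\Delta_{ij}$ is divisible by $z_l$ for $l\ne i,j$. In that case no $z_l$ vanishes, and we can go to Step 4.

*Step 3: for $\kappa\ne0$, the function $\hat\Pi=\Pi(f(q))\prod_lz_l$ does not vanish.* Suppose that it does. We have $\kappa\Delta_{ij}=\Pi\,\Pi_{ij}-\Pi_i\Pi_j$, and hence
$$\hat\Pi\,\partial_i\partial_j\hat\Pi-\partial_i\hat\Pi\,\partial_j\hat\Pi=\kappa V_iV_j\hat\Delta_{ij}\ne0 .$$
So at a zero of $\hat\Pi$, all its first partial derivatives are nonzero. Locally, the zero set is the graph of $q_1$ as a function of $q_{-1}$, strictly monotone in each variable. It therefore has a nonempty relatively open part $Z$ on which all $f_l(q_l)$ and $f_1(q_3)$ are finite and $f_1(q_3)\ne f_1(q_1)$.

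Fix $q\in Z$ and freeze publishers $5,\dots,n$. Choose coordinates $t_j$, affine in $y_j$ and centered at $q$, in which
$$\Pi=\sum_jt_j+\sum_{j<k}p_{jk}t_jt_k+\cdots,\qquad p_{jk}=\frac{\Pi_{jk}}{\Pi_j\Pi_k}.$$
The root of $\Pi$ in the variable $y_i$ has derivative $\kappa\Delta_{ij}/\Pi_i^2$ with respect to $y_j$. So Observation 1 applies to $\kappa$ times this root near $q$.

When only publisher $j$ is displaced, by $h_j$ in the new coordinates, the root is $t_i=-1/(h_j^{-1}+p_{ij})$. Take the ring on four publishers with small steps $h_1,h_3<0<h_2,h_4$. The gain of $i$ then has the sign of
$$\kappa\,h_i\,\big[h_{i-1}^{-1}-h_{i+1}^{-1}+p_{i,i-1}-p_{i,i+1}\big].$$

Let $\tau=p_{12}+p_{34}-p_{23}-p_{14}$. The brackets for $i=2,4$ sum to $\tau$, and those for $i=1,3$ sum to $-\tau$. The differences $h_1^{-1}-h_3^{-1}$ and $h_2^{-1}-h_4^{-1}$ can be chosen freely while keeping the steps small. So we can make the brackets equal to $\tau/2$ for even $i$ and $-\tau/2$ for odd $i$. All four gains then have the sign of $\kappa\tau$. Acyclicity forces $\tau=0$.

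Now consider $T=\Delta_{12}\Delta_{34}-\Delta_{23}\Delta_{14}$, which has degree at most two in $y_1$. Expanding gives $T=\Pi\cdot M$, where $M$ is a polynomial whose value at $f(q)$ is $-\Pi_1\Pi_2\Pi_3\Pi_4\,\tau=0$. So $T$ has a double root at $y_1=f_1(q_1)$.

It also has the root $y_1=f_1(q_3)$. Indeed, when publishers 1 and 3 have equal distances, obliviousness gives $J_{21}=J_{23}$ and $J_{41}=J_{43}$, and then (14) gives $T=0$.

Thus $T$ vanishes identically in $y_1$ for an open set of values of $y_{-1}$, so $T\equiv0$. By (14), this contradicts the nonvanishing of the tetrads on $B$.

Hence $\hat\Pi>0$ on the open cube. On the $j$th coordinate line through $q^*$ we have $\hat\Pi=z_j$, so no $z_j$ vanishes.

*Step 4: conclusion.* Each $f_j$ is now finite and strictly increasing on $(0,1)$, and $1+\kappa P>0$ on the open cube. Neither $\Delta_{ij}$ nor $J_{ij}$ vanishes there, so they have the same sign throughout. By (14), the row $(J_{ij})_{j\ne i}$ is a positive multiple of $\nabla\sigma_i$. Observation 1 shows that $r$ is aggregative on $(0,1)^n$. ∎
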